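# A Pairing Argument for the Partition Function of Submodular Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Iyer and Bilmes that the log-partition function of a *Submodular Point Process (SPP)* on $n$ items can be approximated in polynomial time with additive error $O(\log n)$. We estimate the partition function by $2^n$ times the largest value of the submodular function on a set with at most one element. The analysis consists of subadditivity and one pairing of sets, and uses no outside result. It covers all non-negative submodular functions at once, monotone or not. The same two steps handle cardinality constraints and conditioning.

## 1 Introduction

Submodular functions model quantities with diminishing returns, such as coverage and diversity. Let $V=\{1,\dots,n\}$ with $n\ge 1$. A function $f:2^V\to\mathbb{R}$ is submodular when

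$$f(S\cup T)+f(S\cap T)\le f(S)+f(T)\qquad\text{for all } S,T\subseteq V. \tag{1}$$

Iyer and Bilmes [9] associate with a non-negative submodular $f$, not identically zero, the distribution

$$\mathcal{P}(X)=\frac{f(X)}{Z_f},\qquad Z_f=\sum_{X\subseteq V}f(X). \tag{2}$$

Their main theorem [9, Theorem 1 of the extended version] gives a polynomial-time estimate $\hat Z_f$ with $|\log \hat Z_f-\log Z_f|=O(\log n)$. In this paper, we derive that theorem directly from (1).

## 2 Submodular Point Processes

As usual, $f$ is accessed through an oracle that returns $f(X)$ for a given set $X$. We assume nothing about $f(\emptyset)$ and $f(V)$ beyond non-negativity. Following [9], $Z_f^k$ denotes the sum in (2) restricted to $|X|=k$; it normalizes the $k$-SPP. The sums $Z_f(A,B)$ and $Z_f^k(A,B)$ carry the further restriction $A\subseteq X\subseteq B$.

**Existing Work:** The proof in [9] approximates $f$ on every set by a function whose partition function has a closed form. For monotone $f$, it uses semigradients or the approximations of [4, 7]. For non-monotone $f$, it uses the $n^2/4$-approximation by directed cut functions of Devanur et al. [4]. That construction solves a submodular minimization problem for each ordered pair of items, and is stated for $f(\emptyset)=f(V)=0$.

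The closest earlier result is the random set theorem of Feige, Mirrokni and Vondrák [6], which in our notation reads $Z_f\ge 2^{n-2}\max_X f(X)$. They prove a sampling lemma for a random subset of one set, extend it to two sets, and apply it to a maximizer and its complement. Their theorem turns any approximation of $\max_X f(X)$ into an approximation of $Z_f$. Together with subadditivity, it already implies the inequality in Theorem 1 below, so our contribution is the proof and not the bound.

Longer arguments give better accuracy. Combining [6] with the deterministic double greedy algorithm [2] gives additive error $O(1)$. Combining it with the fixed family of $2\lceil\log_2 n\rceil$ sets of Chekuri, Ueltzen and Vondrák [3] gives error $O(\log\log n)$. For each fixed $\epsilon>0$, Adamczyk, Ueltzen and Vondrák [1, Theorem 1.2] use Gaussian rounding to obtain a distribution of polynomial support under which every non-negative submodular $f$ has mean within a factor $1-\epsilon$ of $2^{-n}Z_f$.

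Our ingredients are standard. Inequality (3) below is also used in [4]. Pairing a set with its complement is a folklore way to bound the mean of a subadditive function (see, e.g., [5]). We apply it to intersections, among the supersets of a single item.

This paper offers the following. **1)** We prove the theorem of [9] with no surrogate function, optimization subroutine or sampling lemma. **2)** We obtain by the same method the guarantee for $k$-SPPs asserted in [9], and its analogue for the generalized partition functions. **3)** We recover the sharper multiplicative guarantee that [9] notes for monotone functions.

## 3 Probabilistic Inference

Section 3.1 contains the entire proof of the main theorem. Sections 3.2 and 3.3 treat constraints and monotone functions. Throughout this section, $f$ is non-negative and submodular.

### 3.1 Approximation Factors

Since $f\ge0$, either term on the left of (1) may be dropped:

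$$f(S\cup T)\le f(S)+f(T),\qquad f(S\cap T)\le f(S)+f(T). \tag{3}$$

**Theorem 1.** *Let $M=\max_{|S|\le 1}f(S)$ and $\hat Z_f=2^nM$. Then*

$$\tfrac14\,\hat Z_f\;\le\; Z_f\;\le\; n\,\hat Z_f .$$

*Hence, if $f$ is not identically zero, $|\log\hat Z_f-\log Z_f|\le\log\max\{4,n\}$. The estimate is computed deterministically with $n+1$ oracle calls, $n$ comparisons and one multiplication.*

*Proof.* A nonempty set $X$ is a union of at most $n$ singletons, so $f(X)\le nM$ by (3). Also $f(\emptyset)\le M$. Summing over $X$ gives $Z_f\le n2^nM$.

Now fix $S$ with $|S|\le1$ and $f(S)=M$. The map $X\mapsto X'=S\cup(V\setminus X)$ is an involution on the supersets of $S$, and $X\cap X'=S$. Thus $M\le f(X)+f(X')$ by (3). There are at least $2^{n-1}$ supersets of $S$, so

$$2^{n-1}M\;\le\;\sum_{X\supseteq S}\bigl(f(X)+f(X')\bigr)\;=\;2\sum_{X\supseteq S}f(X)\;\le\;2Z_f. \qquad\square$$

### 3.2 Extensions to Constraints

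**Cardinality Constraints:** For $k$-SPPs, we again use two sets that meet in one item.

**Theorem 2.** *Let $1\le k\le (n+1)/2$, $m=\frac1n\sum_{i\in V}f(\{i\})$ and $\hat Z_f^k=\binom nk m$. Then*

$$\tfrac12\,\hat Z_f^k\;\le\; Z_f^k\;\le\; k\,\hat Z_f^k .$$

*Proof.* Let $v_1,\dots,v_n$ be a uniformly random ordering of $V$. Put $X=\{v_1,\dots,v_k\}$ and $X'=\{v_k,\dots,v_{2k-1}\}$. By (3),

$$f(X)\le\sum_{j=1}^k f(\{v_j\}),\qquad f(\{v_k\})\le f(X)+f(X').$$

Each $f(\{v_j\})$ has mean $m$, while $f(X)$ and $f(X')$ both have mean $Z_f^k/\binom nk$. Taking expectations gives the two bounds. $\square$

For $(n+1)/2<k<n$, apply Theorem 2 with cardinality $n-k$ to $X\mapsto f(V\setminus X)$, which is also non-negative and submodular. For $k\in\{0,n\}$, one oracle call gives $Z_f^k$ exactly. So for every $k$ with $Z_f^k>0$, at most $n$ fixed oracle calls determine $\log Z_f^k$ up to an additive $\log(n+1)$.

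**Conditioning:** Given $A\subsetneq B$, the function $g(Y)=f(A\cup Y)$ is non-negative and submodular on the ground set $B\setminus A$. We have $Z_f(A,B)=Z_g$ and $Z_f^k(A,B)=Z_g^{k-|A|}$. The guarantees above therefore hold for these sums, with $|B\setminus A|$ in place of $n$. When $A=B$, each sum has at most one term.

### 3.3 Monotone SPPs

A footnote in [9] records a multiplicative factor of $O(\sqrt n)$ for monotone non-decreasing $f$. Here the folklore argument for subadditive functions suffices.

**Proposition 1.** *If $f$ is also monotone non-decreasing, then for $1\le k\le n$,*

$$\frac{f(V)}{2}\le \frac{Z_f}{2^n}\le f(V),\qquad \frac{f(V)}{\lceil n/k\rceil}\le \frac{Z_f^k}{\binom nk}\le f(V).$$

*Proof.* Both upper bounds follow from $f(X)\le f(V)$. For the first lower bound, average $f(V)\le f(X)+f(V\setminus X)$ over all $X$. For the second, cover $V$ by $\lceil n/k\rceil$ sets of size $k$, allowing overlaps, and relabel $V$ uniformly at random. By (3), the values of these sets sum to at least $f(V)$, and each has mean $Z_f^k/\binom nk$. $\square$

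One oracle call thus gives $Z_f$ within a factor of $2$. For $Z_f^k$, use Theorem 2 when $k<\sqrt n$ and Proposition 1 otherwise. In both cases the upper and lower bounds differ by a factor of at most $2\sqrt n$.

## 4 Discussion

The proof is short because it asks for less than the earlier arguments do. The proof in [9] controls $f$ from both sides on every set, although only the sum matters. The theorem of [6] compares the sum with the value of an arbitrary set, whose supersets may form an exponentially small part of $2^V$. Once a factor of $n$ is allowed, subadditivity leaves only sets of size at most one to consider. Their supersets fill at least half of $2^V$, so one pairing is enough.

The analysis is nearly tight for the values it reads. By Theorem 1, the rescaled estimate $\frac{\sqrt n}{2}\hat Z_f$ has additive error at most $\frac12\log(4n)$. On the other hand, $|X|$ and $\min\{|X|,1\}$ agree on all sets of size at most one, and their partition functions are $n2^{n-1}$ and $2^n-1$. Any estimate based on those $n+1$ values therefore has error at least $\frac12\log(n/2)$ on one of the two.

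The name SPP is also used in [9] for supermodular $f$, although the main theorem there is stated for submodular $f$. The supplementary material shows that no deterministic algorithm extends the guarantee to the supermodular case.

## Supplementary Material

## 5 Hardness for Supermodular Functions

Nothing above depends on this section. It adapts the hidden-set construction of [7, 10], which [9] uses for the hardness of exact computation.

**Proposition 2.** *Let $n=8r$ for a positive integer $r$. A deterministic algorithm making fewer than $(4/3)^r$ oracle calls has additive error at least $\frac12\bigl(r\log(e/2)-\log n\bigr)=\Omega(n)$ in the log-partition function of some nonzero, non-negative supermodular function.*

*Proof.* For $R\subseteq V$ with $|R|=r$, and with $I$ denoting an indicator, define

$$g(X)=|X|-\min\{|X|,\,6r\},\qquad g_R(X)=|X|-\min\{|X|-I(R\subseteq X),\,6r\}.$$

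The two minima are matroid rank functions: they are the truncations to rank $6r$ of the free matroid and of the matroid whose only circuit is $R$. Hence $g$ and $g_R$ are non-negative and supermodular. Both equal $2r$ at $V$.

The functions differ at $X$ only if $R\subseteq X$ and $|X|\le 6r$. For fixed $X$ and uniformly random $R$, this has probability at most $\binom{6r}{r}/\binom{8r}{r}\le(3/4)^r$. By a union bound, some $g_R$ agrees with $g$ on every set that the algorithm queries when run on $g$. The algorithm then returns the same estimate for both.

Since $g_R\ge1$ on all supersets of $R$, we have $Z_{g_R}\ge 2^{n-r}$. By Hoeffding's inequality [8], a uniformly random subset of $V$ has size at least $n/2+t$ with probability at most $e^{-2t^2/n}$ for $t>0$. Since $g\le n$ and $g$ vanishes on sets of size at most $3n/4$, taking $t=n/4$ gives $Z_g\le n2^ne^{-r}$. Therefore

$$\log Z_{g_R}-\log Z_g\ge r\log(e/2)-\log n,$$

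and the common estimate misses one of the two values by at least half this amount. $\square$
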